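# The One-Example Gradient Flow on the Manifold of Low-rank Matrices Is Integrable

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms on the manifold of rank-$k$ matrices, such as LORETA, project a rank-one gradient onto the tangent space and then apply a retraction. Each update approximates the Riemannian gradient flow of a single example. We solve this flow exactly, for generic data in every rank. The squared singular values of the model move on a fixed hyperelliptic curve of genus $k$, and the flow is a straight line on the Jacobian of that curve. For $k=1$ it is Euler's top, and for positive semidefinite models with a symmetric rank-one gradient it is elementary. The flow has a discrete counterpart: changing the sign of the singular value that a truncated SVD would delete gives an update that keeps the same invariants exactly and translates the same Jacobian. Finally, we bound the total gradient that the tangent projection discards over infinite time. The bound is sharp, and does not depend on the dimensions, the rank or the smallest singular value.

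**Keywords:** low rank, Riemannian manifolds, online learning, retractions, integrable systems, dynamical low-rank approximation

## 1. Introduction

A matrix model is often trained on examples that see it through one number, a score $p^TWq$. This is so in similarity learning from triplets, in matrix completion and in bilinear regression. The gradient of such an example is a multiple of $pq^T$. Shalit et al. (2012) used this fact in LORETA, which updates an $n\times m$ model of rank $k$ in time $O((n+m)k)$. They picture the update as an approximation to a gradient flow on the manifold, but do not compute that flow.

We ask what the flow is. Where does a low-rank model go when it is trained continuously on one example? For an unconstrained model the answer is a line, and following it exactly gives the importance-aware updates of Karampatziakis and Langford (2011). Under a rank constraint the equation is nonlinear, and it couples all the singular values and vectors. It is also the simplest instance of dynamical low-rank approximation (Koch and Lubich, 2007), the one with a constant right-hand side of rank one.

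We show that this equation is an integrable system, and obtain three results.

1. **An exact solution.** The flow is linear on the Jacobian of an explicit curve of genus $k$ (Theorem 5). All $k$ dimensions are needed: generically, the singular values along a trajectory satisfy no polynomial relation (Theorem 6).
2. **An exactly conservative update.** A small change to the truncated SVD step makes it a translation of the same Jacobian (Theorem 7).
3. **A sharp bound for all time.** The total gradient lost to the rank constraint is at most $2\rho K(\rho)\|W_0\|_2$ (Theorem 9). Here $K$ is the complete elliptic integral, and $\rho<1$ is the ratio of the distances of $p$ and $q$ from the column and row spaces of the initial model $W_0$.

Section 2 sets up the flow, and Section 3 solves it and derives the update. Section 4 treats positive semidefinite (PSD) models, and Section 5 gives the bound. We then discuss earlier work and write out the case $k=1$. The longer proofs are in the appendices.

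## 2. The Gradient Flow of One Example

Let $\mathcal M$ be the manifold of real $n\times m$ matrices of rank $k$, where $1\le k<\min(n,m)$, with the Frobenius metric. The projection onto its tangent space at $W$ is
$$P_W(Z)=Z-(I-WW^\dagger)Z(I-W^\dagger W).$$

### 2.1 The Flow and Its Clock

Fix unit vectors $p\in\mathbb R^n$ and $q\in\mathbb R^m$, and put
$$p_\perp=(I-WW^\dagger)p,\qquad q_\perp=(I-W^\dagger W)q,\qquad g=\|p_\perp\|,\qquad h=\|q_\perp\|.$$
The gradient flow of the score $w=p^TWq$ is
$$\dot W=P_W(pq^T)=pq^T-p_\perp q_\perp^T,\qquad W(0)=W_0. \tag{1}$$
A loss $\ell(w)$ only multiplies this field by $-\ell'(w)$, so all such losses move the model along the same curves.

The discarded part of the gradient has norm $gh$. We call its integral the *clock*:
$$s(t)=\int_0^t gh\,dt'.$$
If $gh=0$ initially, the solution is $W_0+tpq^T$ for as long as that matrix has rank $k$. We therefore assume throughout that $gh\neq0$ at $t=0$.

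### 2.2 Conservation Laws

The spaces $\mathrm{col}(W_0)+\mathbb Rp$ and $\mathrm{row}(W_0)+\mathbb Rq$ have dimension $k+1$. The field (1) is tangent to the rank-$k$ matrices whose columns and rows lie in these spaces, so we may take $n=m=k+1$. In orthonormal bases that begin with $p$ and $q$, write any matrix $X$ of this size as
$$X=\begin{bmatrix}w&r^T\\ c&D\end{bmatrix},\qquad A=cc^T+DD^T,\qquad B=rr^T+D^TD.$$
Thus $A$ is the compression of $XX^T$ to $p^\perp$, and $B$ is the compression of $X^TX$ to $q^\perp$. Denote their eigenvalues by $\alpha_1\le\dots\le\alpha_k$ and $\beta_1\le\dots\le\beta_k$, and their monic characteristic polynomials by $a$ and $b$.

Let $X=\sum_{j=0}^k\sigma_ju_jv_j^T$ be an SVD, in *increasing* order. Put $\lambda_j=\sigma_j^2$, $p_j=u_j^Tp$, $q_j=v_j^Tq$ and $\chi(\lambda)=\prod_{j=0}^k(\lambda-\lambda_j)$. Cramer's rule and Cauchy interlacing give
$$\frac{a(\lambda)}{\chi(\lambda)}=\sum_{j=0}^k\frac{p_j^2}{\lambda-\lambda_j},\qquad \frac{b(\lambda)}{\chi(\lambda)}=\sum_{j=0}^k\frac{q_j^2}{\lambda-\lambda_j}, \tag{2}$$
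$$\lambda_{i-1}\le\min(\alpha_i,\beta_i)\le\max(\alpha_i,\beta_i)\le\lambda_i. \tag{3}$$
When $X$ has rank $k$, the residues of (2) at $\lambda_0=0$ are
$$g^2=\prod_{i=1}^k\frac{\alpha_i}{\lambda_i},\qquad h^2=\prod_{i=1}^k\frac{\beta_i}{\lambda_i}. \tag{4}$$

**Lemma 1** *Along (1), the matrices $A$ and $B$ are constant and positive definite. The solution exists for all real $t$, and its nonzero singular values are at least $\max(\alpha_1,\beta_1)^{1/2}$. The numbers $g$ and $h$ stay positive, and $\rho=g/h$ is constant.*

**Proof** Since $Wq_\perp=0$ and $W^Tp_\perp=0$, the curve $X=W(t)$ satisfies
$$\tfrac{d}{dt}XX^T=p(Xq)^T+(Xq)p^T,\qquad \tfrac{d}{dt}X^TX=q(X^Tp)^T+(X^Tp)q^T. \tag{5}$$
The compressions of these derivatives to $p^\perp$ and $q^\perp$ vanish, so $A$ and $B$ are constant. They are nonsingular by (4) at $t=0$, and (3) gives the lower bound. As $\|\dot W\|_F\le1$, the solution stays in a compact subset of $\mathcal M$ on bounded time intervals. The last claim follows from (4). ■

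The Euclidean line $X_0+tpq^T$ also satisfies (5), and also keeps $A$ and $B$ fixed. We will solve the flow by comparing it with this line.

## 3. Solving the Flow on the Low-rank Manifold

We first attach an algebraic curve to the conserved matrices. Section 3.2 describes the motion on this curve, and Section 3.3 discretizes it.

### 3.1 The Curve of an Example

**Definition 2** *The matrix $X$ is* regular *if the $2k+1$ numbers $0,\alpha_1,\dots,\alpha_k,\beta_1,\dots,\beta_k$ are distinct.*

For a regular matrix, the equation
$$\Gamma:\quad y^2=\lambda\,a(\lambda)\,b(\lambda)$$
defines a smooth curve of genus $k$ with one point at infinity, and by (3) the $\lambda_j$ are distinct. Whenever they are distinct, put
$$y_j=\chi'(\lambda_j)\,\sigma_jp_jq_j,\qquad Q_j=(\lambda_j,y_j).$$
Since $\sigma_jp_jq_j=p^TXv_jv_j^Tq$, these points do not depend on the choice of SVD, and they are analytic in $X$. The residues of (2) give
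$$a(\lambda_j)=\chi'(\lambda_j)p_j^2,\qquad b(\lambda_j)=\chi'(\lambda_j)q_j^2. \tag{6}$$
Hence every $Q_j$ lies on $\Gamma$. These points determine the matrix up to signs.

**Lemma 3** *Suppose that $a$ and $b$ each have simple roots, and that no $\lambda_j$ is a root of $ab$. Choose the bases so that $A$ and $B$ are diagonal. Let $x$ and $\tilde x$ consist of the last $k$ entries of $XX^Tp$ and $X^TXq$. Then*
$$X=\sum_{j=0}^k\frac{y_j}{\chi'(\lambda_j)}\begin{bmatrix}1\\(\lambda_jI-A)^{-1}x\end{bmatrix}\begin{bmatrix}1\\(\lambda_jI-B)^{-1}\tilde x\end{bmatrix}^T,\qquad x_i^2=-\frac{\chi(\alpha_i)}{a'(\alpha_i)},\quad \tilde x_i^2=-\frac{\chi(\beta_i)}{b'(\beta_i)}. \tag{7}$$

**Proof** The $\lambda_j$ are distinct by (3). The last $k$ rows of $XX^Tu_j=\lambda_ju_j$ show that $u_j$ is $p_j$ times the first bracket. Likewise, $v_j$ is $q_j$ times the second. Substituting in the SVD gives the sum. A Schur complement gives
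$$\chi(\lambda)=a(\lambda)\Big(\lambda-\|X^Tp\|^2-\sum_i\frac{x_i^2}{\lambda-\alpha_i}\Big).$$
Letting $\lambda\to\alpha_i$ yields $x_i^2$, and the same argument yields $\tilde x_i^2$. ■

### 3.2 The Exact Solution

We use the following classical facts (Mumford, 1984, Chapter IIIa). The entries of
$$\omega=(1,\lambda,\dots,\lambda^{k-1})\,\frac{d\lambda}{2y}$$
form a basis of the holomorphic differentials on $\Gamma$. The periods of $\omega$ form a lattice $\Lambda$, and $J=\mathbb C^k/\Lambda$ is the Jacobian of $\Gamma$. A set of $k$ finite points $Q_j$ with distinct $\lambda$-coordinates is determined by the sum $\sum_j\int_\infty^{Q_j}\omega\in J$, and depends analytically on it. Recovering the points is *Jacobi inversion*, which is solved by theta functions.

For a regular matrix, define
$$\Phi(X)=\sum_{j=0}^k\int_\infty^{Q_j}\omega\ \in J,\qquad e=\frac{(-1)^{k-1}}{\sqrt{a(0)b(0)}}\,(1,0,\dots,0).$$

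**Lemma 4** *Let $X(t)$ be the flow (1) or the line $X_0+tpq^T$, with a regular initial matrix. Along the path of $Q_j$ we have $d\lambda/(2y)=dt/\chi'(\lambda_j)$. This holds for $1\le j\le k$ on the flow, and for $0\le j\le k$ on the line.*

**Proof** See Appendix A. ■

**Theorem 5** *The map $\Phi$ is constant on every line $X_0+tpq^T$ with $X_0$ regular. If $W_0$ is regular, the solution of (1) satisfies*
$$\Phi(W(t))=\Phi(W_0)+s(t)\,e,\qquad t=\sum_{j=1}^k\int_{Q_j(0)}^{Q_j(t)}\frac{\lambda^k\,d\lambda}{2y}, \tag{8}$$
*where the integrals follow the paths of the points. Except at isolated times, $W(t)$ is given by (7).*

**Proof** Lagrange interpolation gives
$$\sum_{j=0}^k\frac{\lambda_j^i}{\chi'(\lambda_j)}=\begin{cases}0,&0\le i<k,\\ 1,&i=k.\end{cases}$$
On the line, Lemma 4 identifies the first $k$ of these sums with the entries of $d\Phi/dt$. Thus $\Phi$ is constant.

On the flow, $Q_0=(0,0)$ is fixed and the term $j=0$ is missing. This affects only the sum with $i=0$, which becomes
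$$-\frac1{\chi'(0)}=\frac{(-1)^{k-1}}{\lambda_1\cdots\lambda_k}=\frac{(-1)^{k-1}gh}{\sqrt{a(0)b(0)}}$$
by (4). Integration gives (8). Appendix A shows that $y_1,\dots,y_k$ have isolated zeros, and Lemma 3 applies at all other times. ■

This is a complete solution, parametrized by the clock. Given $s$, Jacobi inversion returns $Q_1,\dots,Q_k$. Equation (8) then gives the time and (7) gives the matrix, with the square roots continued analytically from $t=0$.

One might hope that each trajectory is confined to a smaller algebraic set. In general it is not.

**Theorem 6** *Every curve $y^2=\lambda\prod_{i=1}^{2k}(\lambda-\mu_i)$ with $0<\mu_1<\dots<\mu_{2k}$ arises from some $(W_0,p,q)$. For almost all $(W_0,p,q)$, the matrix $W_0$ is regular and the functions $\sigma_1(t),\dots,\sigma_k(t)$ are algebraically independent over $\mathbb C$ on every time interval.*

**Proof** See Appendix B. ■

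For $k\ge2$, no arc of such a trajectory lies on an algebraic curve. No update that is algebraic in its step size can therefore trace it, however the step size is reparametrized. This includes LORETA and the truncated SVD.

### 3.3 The Reflection Update

An algebraic update can nevertheless keep $A$ and $B$ exactly. A Euclidean step produces a matrix $X$ of rank $k+1$, with smallest singular triple $(\sigma,u,v)$. Projection subtracts $\sigma uv^T$, which removes $\sigma^2uu^T$ from $XX^T$. Subtracting twice as much changes neither $XX^T$ nor $X^TX$. A second Euclidean step then returns to the manifold.

---

**Algorithm 1: Reflection update**

**Input:** $W\in\mathcal M$, unit vectors $p,q$ with $gh\ne0$, and a half step $\theta\neq0$.

**Output:** $W_+\in\mathcal M$, defined when $2\theta\gamma\ne\sigma$.

**Compute:**

1. $X=W+\theta pq^T$
2. $(\sigma,u,v)=$ the smallest nonzero singular triple of $X$
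3. $Y=X-2\sigma uv^T$
4. $\gamma=(p^Tu)(q^Tv)$ and $\theta'=\theta\sigma/(2\theta\gamma-\sigma)$
5. $W_+=Y+\theta'pq^T$

---

**Theorem 7** *Let $W$ be regular.*

*(a) Whenever $W_+$ is defined, it has rank exactly $k$ and the same $A$ and $B$ as $W$.*

*(b) Put $z=\sigma$ if $\gamma\ge0$, and $z=-\sigma$ otherwise. Then $\Phi(W_+)=\Phi(W)+\tau(z)$, where*
$$\tau(z)=2(-1)^{k-1}\int_0^z\frac{(1,\zeta^2,\dots,\zeta^{2k-2})}{\sqrt{a(\zeta^2)b(\zeta^2)}}\,d\zeta=2z\,e+O(z^3).$$

*(c) Every nonzero change of the score is achieved by some $\theta$.*

**Proof** See Appendix C. ■

For given $A$ and $B$, the translation depends only on the signed singular value $z$. Any sequence of updates on one example therefore ends at $\Phi(W)+\sum_i\tau(z_i)$, whatever the sizes of the steps.

Near a regular rank-$k$ matrix with $y_1\cdots y_k\ne0$, Lemma 3 and Jacobi inversion express the rank-$k$ matrices with the same $A$ and $B$ analytically in terms of $\Phi$. There, small updates indexed by $z$ commute exactly, and each agrees with the flow at clock $2z$ up to $O(z^3)$. Part (c) says that one update can satisfy any margin while keeping the lower bound of Lemma 1 on the singular values.

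## 4. The Flow on Low-rank Positive Semidefinite Matrices

In metric learning from pairs, $W$ is PSD and $q=p$ is the normalized difference of two data points. Equation (1) preserves symmetry and rank, and hence positivity. Now $a=b$, so $\Gamma$ degenerates to the rational curve $y^2=\lambda a(\lambda)^2$. Jacobi inversion is replaced by a linear system.

**Theorem 8** *Let $q=p$. Let $W_0$ be PSD, with distinct nonzero eigenvalues and with $p_0,\dots,p_k\ne0$. Put $\kappa_i=\sqrt{\alpha_i}$ and $\psi_t(z)=\prod_{j=1}^k(z-\sigma_j(t))$. Then $\psi_t$ is the unique monic polynomial of degree $k$ with*
$$\psi_t(\kappa_i)=\frac{\psi_0(\kappa_i)}{\psi_0(-\kappa_i)}\,\exp\!\Big(\frac{2s(t)}{\kappa_i}\Big)\,\psi_t(-\kappa_i),\qquad i=1,\dots,k. \tag{9}$$
*The matrix $W(t)$ is given by (7), with $y_j=\sigma_ja(\lambda_j)$ and $\tilde x=x$. The time is $t=s+\operatorname{tr}W(t)-\operatorname{tr}W_0$.*

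**Proof** See Appendix D. ■

## 5. The Total Discarded Gradient

The clock also measures the cost of the rank constraint. Define
$$S=\int_{-\infty}^{\infty}\big\|pq^T-P_{W(t)}(pq^T)\big\|_F\,dt=s(+\infty)-s(-\infty).$$
The matrix in the integrand has rank one. Hence, in the nuclear norm,
$$\|W(t)-(W_0+tpq^T)\|_*\le S\qquad\text{for all }t.$$
If $S$ is finite, then $W(t)-tpq^T$ also converges as $t\to\pm\infty$.

By transposing if necessary, we may assume $\rho\le1$. Let $K(\rho)=\int_0^{\pi/2}(1-\rho^2\sin^2\vartheta)^{-1/2}d\vartheta$. The next theorem does not require regularity.

**Theorem 9** *If $\rho<1$, then*
$$S\le2\rho K(\rho)\sqrt{\beta_k}\le2\rho K(\rho)\,\|W_0\|_2. \tag{10}$$
*For every $k$ and every $\rho\in(0,1)$, there are data for which both inequalities are equalities. In addition, whenever $a\neq b$,*
$$S\le\pi\Big(\sum_{i=1}^k\big|\alpha_i^{-1}-\beta_i^{-1}\big|\Big)^{-1/2}. \tag{11}$$

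**Proof** See Appendix E. ■

The constant in (10) grows only like $\log\frac1{1-\rho}$ as $\rho\to1$. Some condition is necessary: if $W_0q=0$ and $W_0^Tp=0$, then $\rho=1$, the flow is stationary and $S=\infty$.

## 6. Related Work

The setting of rank-one gradients on the embedded manifold is that of Shalit et al. (2012). Absil and Oseledets (2015) survey retractions for this manifold, and Hou et al. (2021) study gradient flows that approach matrices of lower rank. Explicit solutions are known for matrix gradient flows in other metrics, where they reduce to Riccati equations (Helmke and Moore, 1994). We know of no earlier solution of (1) in general rank. Lemma 1 resembles the balancedness laws of factored gradient flow (Marcotte et al., 2023), but it concerns the matrix itself and depends on the example.

Error bounds for dynamical low-rank approximation cover far more general equations than (1). Those of Koch and Lubich (2007) and Feppon and Lermusiaux (2018) need a lower bound on a singular value or a spectral gap, and they grow with time. The robust bounds that run from Kieri et al. (2016) to Zhang and Hu (2026) avoid small singular values, but they hold on a finite time interval and assume a bound on the normal component. For (1), Theorem 9 bounds the integral of that component over all time, from the initial data and with the best constant.

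Our methods come from classical integrable systems. The equations in Lemma 4 are of Dubrovin type, and (9) has the form of the linear system for multisolitons (see Dubrovin et al., 1976). The link between the QR algorithm and the Toda flow (Symes, 1982; Deift et al., 1983) is the model for Section 3.3.

The closest mathematics is the geometry of confocal quadrics (Moser, 1980). Write
$$X^TX=X^T(I-pp^T)X+(X^Tp)(X^Tp)^T.$$
The $\lambda_j$ are then the elliptic coordinates of the point $X^Tp$, and a Euclidean gradient step moves this point along a line with direction $q$. In these terms, the constancy of $\Phi$ on lines is Jacobi's description of lines in elliptic coordinates. Changing the sign of a singular value is a billiard reflection in a quadric, which is known to translate the Jacobian (Moser and Veselov, 1991). Our contribution is to place the low-rank gradient flow and the SVD update in this picture, and to derive the consequences above.

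## 7. An Example: Rank One

Take $k=1$, $p=q=(1,0)^T$, $\alpha_1=\rho^2<1$ and $\beta_1=1$. Write $d$ for the scalar $D$. Then
$$p_\perp=d\,(d,-r)^T,\qquad q_\perp=d\,(d,-c)^T/\rho^2,\qquad gh=d^2/\rho.$$
In the variable $\xi=K(\rho)+s/\rho$, Equation (1) becomes
$$c'=rd,\qquad r'=cd,\qquad d'=-cr.$$
These are Euler's equations for a free rigid body. With Jacobi's functions of modulus $\rho$, and with $w=cr/d$, a solution is
$$W=\begin{bmatrix}-\operatorname{cn}\xi\,\operatorname{dn}\xi/\operatorname{sn}\xi&\operatorname{dn}\xi\\-\rho\operatorname{cn}\xi&\rho\operatorname{sn}\xi\end{bmatrix},\qquad t=\int_{K(\rho)}^\xi\frac{d\xi'}{\operatorname{sn}^2\xi'}. \tag{12}$$
The whole time axis corresponds to $0<\xi<2K(\rho)$, so $S=2\rho K(\rho)$. At $t=0$, the first column is zero and the second is $(\sqrt{1-\rho^2},\rho)^T$, so $\|W_0\|_2=1$. Thus (10) holds with equality.

## 8. Discussion

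The flow behind one step of Riemannian SGD can be solved exactly when the loss depends on a single score. Its natural time variable is the amount of gradient discarded, and for almost all data this amount is finite.

Our results concern one example at a time, since the curve $\Gamma$ changes with the example. We have not tested Algorithm 1 as a learning method. It needs the same singular triple as the projection, so it costs more than LORETA's rank-one update. The PSD version of LORETA with $p\ne q$ has a symmetrized gradient of rank two, and we do not know whether its flow is integrable.

## Appendix A. Proof of Lemma 4

Both curves are analytic in $t$, remain regular and satisfy (5). Since $\lambda_j$ is a simple eigenvalue of $XX^T$,
$$\dot\lambda_j=u_j^T\big(\tfrac d{dt}XX^T\big)u_j=2\sigma_jp_jq_j=\frac{2y_j}{\chi'(\lambda_j)}.$$
This is the claim wherever $y_j\ne0$. The differential $d\lambda/(2y)$ is holomorphic on $\Gamma$, so the claim extends by continuity across isolated zeros of $y_j$.

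By analyticity, it remains to exclude $y_j\equiv0$. In that case $\lambda_j$ is constant and is a root of $\lambda ab$.

Suppose $\lambda_j\equiv\alpha_i$. By (6) and regularity, $p_j\equiv0$ and $q_j\ne0$. So $u_j$ lies in $p^\perp$ and is an eigenvector of the constant matrix $A$ for a simple eigenvalue. We may therefore take $u_j$ constant. The function $u_j^TXX^Tp=\lambda_jp_j$ vanishes identically. By (5), however, its derivative is $u_j^TXq=\sigma_jq_j\ne0$, a contradiction. The case $\lambda_j\equiv\beta_i$ is symmetric.

Suppose $\lambda_j\equiv0$. Then $j=0$, so we are on the line, and (6) gives $p_0q_0\neq0$. The derivative of $\det X$ is $\pm\sigma_1\cdots\sigma_k\,p_0q_0\ne0$, which contradicts $\det X\equiv0$. ■

## Appendix B. Proof of Theorem 6

*Every curve arises.* Set $\alpha_i=\mu_{2i-1}$ and $\beta_i=\mu_{2i}$. Take $\lambda_0=0$, and choose $\lambda_1,\dots,\lambda_k$ so that (3) is strict. The residues of $a/\chi$ are then positive and sum to one, and the same holds for $b/\chi$. Let $W_0=\operatorname{diag}(\sqrt{\lambda_j})$, and let the entries of $p$ and $q$ be the square roots of these residues. By (2), these data have the prescribed $a$ and $b$.

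*Generic data.* In the original dimensions,
$$\det\big(\lambda I-(I-pp^T)W_0W_0^T(I-pp^T)\big)=\lambda^{n-k}a(\lambda),$$
and similarly for $b$. The $2k$ coefficients of $a$ and $b$ are therefore analytic on the connected manifold of triples $(W_0,p,q)$. By the first part, their joint range contains an open set. So each nonzero polynomial over $\mathbb Q$ in these coefficients vanishes only on a null set of triples. There are countably many such polynomials. Hence, for almost all triples, the $2k$ numbers $\alpha_i,\beta_i$ are algebraically independent over $\mathbb Q$. Fix such a triple. It is in particular regular.

*The Jacobian is simple.* This is automatic for $k=1$. For $k\ge2$ we use the following theorem of Zarhin (2000). If a polynomial $f$ of degree $N\ge5$ over a field of characteristic zero has Galois group $S_N$, then the Jacobian of $y^2=f(\lambda)$ has endomorphism ring $\mathbb Z$ over the algebraic closure.

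Choose $T\in\mathbb C$ transcendental over the field generated by the $\alpha_i$ and $\beta_i$. Translating $\lambda$ by $T$ gives an isomorphic curve, whose finite branch points $T$, $T+\alpha_i$, $T+\beta_i$ are algebraically independent. Its polynomial has Galois group $S_{2k+1}$ over the field generated by its coefficients. Thus $J$ is simple.

*Independence.* Suppose that a nonzero polynomial vanishes at $(\lambda_1(t),\dots,\lambda_k(t))$ on a time interval. Then $(Q_1,\dots,Q_k)$ stays in a subvariety of $\Gamma^k$ of dimension at most $k-1$. So $\Phi(W(t))$ stays in a proper closed subvariety $Z\subset J$.

By (8), $Z$ contains $\Phi(W_0)+se$ for all $s$ in an interval. By the identity theorem, it does so for all $s\in\mathbb C$. A translate of $Z$ thus contains the Zariski closure of the image of $\mathbb Ce$ in $J$. This closure is an algebraic subgroup of positive dimension, so it equals $J$ by simplicity, a contradiction. Hence the $\lambda_j(t)$ are algebraically independent, and so are their square roots. ■

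## Appendix C. Proof of Theorem 7

(a) We have $\det X=\pm\theta gh\prod_{j\ge1}\sigma_j(W)\ne0$. Since $X-\theta pq^T$ is singular, the matrix determinant lemma gives $q^TX^{-1}p=1/\theta$. Also $Y^{-1}=X^{-1}-2vu^T/\sigma$, so
$$q^TY^{-1}p=\frac1\theta-\frac{2\gamma}\sigma=-\frac1{\theta'}.$$
The same lemma shows that $W_+$ is singular.

From $Y=X(I-2vv^T)=(I-2uu^T)X$ we get $YY^T=XX^T$ and $Y^TY=X^TX$. Adding a multiple of $pq^T$ changes only the entry $w$. Hence $A$ and $B$ are preserved. As $A$ is nonsingular, $W_+$ has rank $k$.

(b) By Theorem 5, $\Phi(X)=\Phi(W)$ and $\Phi(Y)=\Phi(W_+)$. An SVD of $Y$ is obtained from one of $X$ by replacing $u_0$ with $-u_0$. This fixes $Q_1,\dots,Q_k$ and sends $Q_0=(\sigma^2,y_0)$ to $(\sigma^2,-y_0)$. Since $\omega$ is odd in $y$,
$$\Phi(Y)-\Phi(X)=-2\int_{(0,0)}^{Q_0}\omega.$$
By (3), $ab>0$ on $[0,\sigma^2)$. The sign of $\chi'(\lambda_0)$ is $(-1)^k$. So the path
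$$\lambda=\zeta^2,\qquad y=(-1)^k\zeta\sqrt{a(\zeta^2)b(\zeta^2)},$$
with $\zeta$ running from $0$ to $z$, joins $(0,0)$ to $Q_0$. On this path, $d\lambda/(2y)=(-1)^kd\zeta/\sqrt{a(\zeta^2)b(\zeta^2)}$, which gives $\tau(z)$.

(c) For $\theta>0$, the function $\sigma(\theta)$ is analytic, has derivative $\gamma$ and is at most $\sqrt{\alpha_1}$. Dividing $|\det X|$ by the other singular values shows that $\sigma=\theta gh+O(\theta^2)$ and $\gamma=gh+O(\theta)$ as $\theta\downarrow0$. So $2\theta\gamma-\sigma>0$ for small $\theta$.

The positive function $\sigma^2/\theta$ has derivative $\sigma(2\theta\gamma-\sigma)/\theta^2$ and tends to zero at infinity. Hence $2\theta\gamma-\sigma$ has a first positive zero $\theta_*$. On $(0,\theta_*)$ the change of score, $\theta+\theta'-2\sigma\gamma$, is continuous. It tends to $0$ at the left end and to $+\infty$ at the right end, so it takes every positive value. Replacing $p$ by $-p$ gives the negative values. ■

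## Appendix D. Proof of Theorem 8

By (6), no $\lambda_j(0)$ is a root of $a$. So (3) is strict between the $\lambda_j(0)$ and the $\alpha_i$, and the $\kappa_i$ are distinct. Put
$$R_i(t)=\frac{\psi_t(\kappa_i)}{\psi_t(-\kappa_i)}=\prod_{j=1}^k\frac{\sigma_j-\kappa_i}{\sigma_j+\kappa_i}.$$
These functions are continuous and nonzero at $t=0$. On the maximal interval where they are all nonzero, the $\sigma_j$ are simple and $\dot\sigma_j=u_j^T\dot Wu_j=p_j^2$. Evaluating (2) at $\alpha_i$ gives $\sum_{j\ge1}p_j^2/(\lambda_j-\alpha_i)=g^2/\alpha_i$. Therefore
$$\frac d{dt}\log|R_i|=\sum_{j=1}^k\frac{2\kappa_ip_j^2}{\lambda_j-\alpha_i}=\frac{2g^2}{\kappa_i}=\frac{2\dot s}{\kappa_i}.$$
This proves (9) on that interval. It also shows that no $R_i$ can vanish at a finite endpoint, so the interval is $\mathbb R$.

For uniqueness, let $\delta$ be the difference between $\psi_t$ and another monic solution of degree $k$. The polynomial $\delta(z)\psi_t(-z)-\delta(-z)\psi_t(z)$ has degree less than $2k$ and vanishes at the $2k$ points $\pm\kappa_i$, so it is zero. The polynomials $\psi_t(z)$ and $\psi_t(-z)$ are coprime. Thus $\psi_t$ divides $\delta$, and $\delta=0$.

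Lemma 3 applies at all times, and (6) gives $y_j=\sigma_ja(\lambda_j)$. Finally, $\operatorname{tr}\dot W=1-g^2=1-\dot s$. ■

## Appendix E. Proof of Theorem 9

*An oscillator equation.* Put $\phi=q^TW^\dagger p$. The logarithmic derivative of $\sigma_1\cdots\sigma_k$ is $\operatorname{tr}(W^\dagger\dot W)=\phi$. So (4) gives $\dot g=-\phi g$ and $\dot h=-\phi h$.

At constant rank, the derivative of the pseudoinverse is (Golub and Pereyra, 1973)
$$\tfrac d{dt}W^\dagger=-W^\dagger\dot WW^\dagger+W^\dagger W^{\dagger T}\dot W^T(I-WW^\dagger)+(I-W^\dagger W)\dot W^TW^{\dagger T}W^\dagger.$$
Substituting (1), and using $W^\dagger p_\perp=0$ and $W^{\dagger T}q_\perp=0$, we obtain
$$\dot\phi=-\phi^2+g^2\|W^{\dagger T}q\|^2+h^2\|W^\dagger p\|^2.$$
Now $dh/ds=-\phi/g$, and so $d^2h/ds^2=-(\dot\phi+\phi^2)/(g^2h)$. That is,
$$\frac{d^2h}{ds^2}=-\Omega h,\qquad \Omega=\frac{\|W^\dagger p\|^2}{g^2}+\frac{\|W^{\dagger T}q\|^2}{h^2}. \tag{13}$$
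This holds on the range of the clock, an open interval of length $S$ on which $0<h\le1$.

*Proof of (10).* We have $\|W^\dagger p\|^2\ge(1-g^2)/\lambda_k$ and $\|W^{\dagger T}q\|^2\ge(1-h^2)/\lambda_k$. By (3) and (4), $h^2\le\beta_k/\lambda_k$. With $g=\rho h$, this gives
$$\Omega\ge\frac{h^2}{\beta_k}\Big(\frac1{g^2}+\frac1{h^2}-2\Big)=\frac{1+\rho^2-2\rho^2h^2}{\rho^2\beta_k}.$$
Let primes on $h$ denote derivatives in $s/(\rho\sqrt{\beta_k})$, and put $F(h)=(1+\rho^2)h^2-\rho^2h^4$. Then
$$h''\le-\tfrac12F'(h)<0.$$
So $h$ is strictly concave, and its domain splits into at most two intervals of strict monotonicity.

Consider an interval on which $h$ decreases, and let $H\le1$ be its supremum there. The quantity $(h')^2+F(h)$ has derivative $h'(2h''+F'(h))\ge0$. Hence $(h')^2\ge F(H)-F(h)$. The length of the interval is therefore at most
$$\int_0^H\frac{dh}{\sqrt{F(H)-F(h)}}=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1+\rho^2-\rho^2H^2(1+\sin^2\vartheta)}}\le K(\rho).$$
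Reversing the variable gives the same bound on an interval where $h$ increases. Thus $S\le2\rho\sqrt{\beta_k}\,K(\rho)$. By (3), $\beta_k\le\|W_0\|_2^2$.

*Equality.* For $k=1$, use (12). For larger $k$, take the direct sum of (12) with $I_{k-1}$, and pad $p$ and $q$ with zeros. This is again a solution of (1), with the same $\rho$ and $S$, and with $\beta_k=\|W_0\|_2=1$.

*Proof of (11).* Multiply the first identity in (2) by $\lambda$, and take its logarithmic derivative at $\lambda=0$. The result is
$$\frac{\|W^\dagger p\|^2}{g^2}=\sum_{i=1}^k\Big(\frac1{\alpha_i}-\frac1{\lambda_i}\Big).$$
Adding the corresponding identity for $q$, and using (3), we get
$$\Omega=\sum_{i=1}^k\Big(\frac1{\alpha_i}+\frac1{\beta_i}-\frac2{\lambda_i}\Big)\ge\sum_{i=1}^k\Big|\frac1{\alpha_i}-\frac1{\beta_i}\Big|=:\Omega_0>0.$$
By Sturm comparison, a solution of (13) cannot stay positive on an interval longer than $\pi/\sqrt{\Omega_0}$. ■
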